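# VIRTUAL EQUILIBRIUM WITHOUT PROPERNESS IN CONCAVE EXCHANGE ECONOMIES ON BANACH SPACES WITH COMPACT ORDER INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract** The virtual equilibrium theorem of Jofré, Rockafellar and Wets is extended to ordered Banach spaces whose positive cone is closed, generating and normal, and whose order intervals are compact in some Hausdorff vector topology. There are finitely many agents, each able to survive without trade and each having a concave, nonsatiated utility that is upper semicontinuous in that topology. An exact Walras equilibrium with continuous prices then exists after an increase of the endowments that is arbitrarily small in norm. Properness, interior points, lattice structure and differentiability are not required. Under further survival and nonsatiation conditions, these equilibria cluster at a virtual equilibrium, with prices defined on the order ideal of the total endowment. In a Banach lattice, nearby equilibria exist for all such economies with norm upper semicontinuous utilities if and only if the norm is order continuous.

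**Keywords:** Walras exchange equilibrium, virtual equilibrium, infinitely many goods, variational inequalities, Ekeland's principle, order continuous norm

## 1. INTRODUCTION

An exchange economy can be quite reasonable and still have no equilibrium. With finitely many goods, the usual cause is an agent who has no wealth to spare at the only prices that could clear the markets. Arrow and Debreu [8] excluded this by a strong survival assumption. Jofré, Rockafellar and Wets [18] kept weak survival assumptions and asked instead for a *virtual* equilibrium: a limit of classical equilibria whose endowments tend to the given ones from above. They obtained one for continuously differentiable concave utilities in $\mathbb R^l$ by solving truncated variational inequalities.

Their variational approach was carried to wider classes of utilities and to production in [19]. Lexicographic prices provide another response to weak survival; see Florig [16] and, for matching markets, Braverman, Liu, Xue and Zhou [12]. Deride [13] studies the resource slack of least norm that restores feasibility. All of this work concerns finitely many goods.

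With infinitely many goods there is a second obstacle. Bewley [10] could treat $L^\infty$, whose positive cone has interior. When the interior is empty, as in $L^q[0,1]$ for $q<\infty$, even a single agent may have no supporting price. Mas-Colell [21] responded with *properness*, a bound on marginal rates of substitution. General existence theorems, up to that of Podczeck and Yannelis [24], rest on conditions of this kind. They usually need lattice structure too, which cannot simply be dropped [3].

Without properness, one can obtain possibly discontinuous prices on an order ideal [1], [6], or approximate price support for optimal allocations [2], [20]. Exact equilibrium with continuous prices can be rare. In finance models with infinite marginal utility at zero, Araujo and Monteiro [7] showed that it fails for generic endowments.

We show that, for concave utilities and compact order intervals, the remedy of [18] removes both obstacles. If each agent can survive without trade, an arbitrarily small gift of goods produces an exact equilibrium with continuous prices. We also identify the Banach lattices in which this always works. To our knowledge, neither result has been available. The existence theorem of [18] is a special case of the limiting form of the first.

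In a reflexive space, one could regard the gift as the output of an auxiliary producer whose technology has interior, and turn to existence theory such as that of Duffie [14]. Already in $\ell^1$, however, the auxiliary economy can lack an equilibrium. We instead solve a variational inequality in utility levels, following the welfare approach of Negishi [23] and Mas-Colell [21], and then correct its solution by Ekeland's principle [15]. Passing in this way from approximate to exact support is the idea of Bishop and Phelps [11]. The new difficulty is to keep *every agent's* gift nonnegative, since the correction need not be small in the norm of the prices.

We do not treat production or nonconcave preferences, both of which are accessible under properness. The scheme is also not offered as a finite numerical algorithm.

## 2. EQUILIBRIUM MODEL

Goods are elements of a real Banach space $E$, ordered by a closed convex cone $E_+$. We write $p\cdot z$ for the value of a linear functional $p$ at $z$, and $p\ge0$ if $p$ is nonnegative on nonnegative vectors. Each agent $a$ in a finite set $\mathcal A$ has an endowment $e_a\in E_+$, a survival set $X_a\subset E_+$ and a utility $u_a:X_a\to\mathbb R$. Put
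$$\omega=\sum_a e_a,\qquad U_a(t)=\{x\in X_a\mid u_a(x)\ge t\}.$$

**Ongoing Assumptions** (goods and utilities).

(E1) $E=E_+-E_+$, *and there is a constant $\kappa$ such that $0\le x\le z$ implies $\|x\|\le\kappa\|z\|$.*

(E2) *Every interval $[0,z]$ is compact in a fixed Hausdorff vector topology $\tau$ on $E$.*

(A1) *$X_a$ is convex and $u_a$ is concave.*

(A2) *Every set $U_a(t)$ is $\tau$-closed.*

(A3) *$u_a$ has no maximizer in $X_a$.*

With $\tau$ the weak topology, the assumptions on $E$ cover $L^q$ and $\ell^q$ for $1\le q<\infty$, $c_0$, spaces of finite measures, and the self-adjoint trace class operators. In that case (A2) amounts to norm closedness, by convexity. They also cover $L^\infty[0,1]$ with the weak* topology.

Because $E_+$ is closed and generating, there is a constant $c$, by [4], such that each $z\in E$ can be written as
$$z=z'-z'',\qquad z',z''\in E_+,\qquad \|z'\|+\|z''\|\le c\|z\|. \tag{1}$$
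The order ideal of the total endowment is the subspace
$$E_\omega=\{z\in E\mid -k\omega\le z\le k\omega\text{ for some }k>0\}.$$
The next two definitions adapt those of [18].

**Definition 1** (exchange equilibrium). *Let $L$ be $E$ or $E_\omega$. A* two-tier *equilibrium on $L$ consists of a nonzero linear functional $\bar p\ge0$ on $L$ and vectors $\bar x_a\in X_a\cap L$ such that*

(a) $\sum_a\bar x_a\le\sum_ae_a$, *and* $\bar p\cdot\bar x_a=\bar p\cdot e_a$ *for all $a$,*

*and each agent satisfies at least one of the following:*

(b) *$\bar x_a$ maximizes $u_a$ over $\{x\in X_a\cap L\mid \bar p\cdot x\le\bar p\cdot e_a\}$;*

(b⁻) *$\bar x_a$ minimizes $\bar p\cdot x$ over $X_a\cap L$.*

*The equilibrium is* classical *if $L=E$, $\bar p$ is norm continuous, and* (b) *holds for everyone.*

Condition (a) implies that unused goods have value zero.

**Definition 2** (virtual equilibrium and utility scaling). *A* virtual *equilibrium is a two-tier equilibrium on $E_\omega$, with* (b) *holding for at least one agent, that is a cluster point of classical equilibria $(p^\nu,\{x_a^\nu\})$ for endowments $e_a^\nu\ge e_a$ with $\|e_a^\nu-e_a\|\to0$. Here consumption carries the topology $\tau$, and prices that of pointwise convergence on $E_\omega$.*

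*An equilibrium of any of these kinds has* utility scaling *if* (b) *can be replaced throughout by the stronger condition*

(b⁺) *for some $\bar\lambda_a>0$, $\bar x_a$ maximizes $u_a(x)-\bar\lambda_a\bar p\cdot x$ over $X_a\cap L$.*

Scale factors will come from the following standard multiplier argument.

**Proposition 1** (source of scale factors). *Let $p$ be linear on a subspace $L$, and let $\bar x\in X_a\cap L$. Suppose that some $y\in X_a\cap L$ has $u_a(y)>u_a(\bar x)$, that all such $y$ have $p\cdot y\ge p\cdot\bar x$, and that some $y_0\in X_a\cap L$ has $p\cdot y_0<p\cdot\bar x$. Then $\bar x$ maximizes $u_a-\lambda p$ over $X_a\cap L$ for some $\lambda>0$.*

**Proof.** Consider the pairs $(t_1,t_2)$ with $t_1\ge p\cdot(y-\bar x)$ and $t_2\le u_a(y)-u_a(\bar x)$ for some $y\in X_a\cap L$. They form a convex set missing the quadrant $\{t_1<0,\ t_2>0\}$. Separation gives $\mu_1,\mu_2\ge0$, not both zero, with
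$$\mu_2\,[u_a(y)-u_a(\bar x)]\le\mu_1\,p\cdot(y-\bar x)\quad\text{for all }y\in X_a\cap L.$$
The choice $y=y_0$ shows that $\mu_2>0$. A preferred $y$ then shows that $\lambda=\mu_1/\mu_2$ is positive. □

**Theorem 1** (existence of nearby and virtual equilibria). *Along with the ongoing assumptions, suppose that*

(S1) *each agent has some $\hat x_a\in X_a$ with $\hat x_a\le e_a$.*

(i) *Fix shares $\theta_a>0$ with sum 1. There is a constant $M$ such that, for every sufficiently small $\varepsilon>0$, a classical equilibrium with utility scaling exists for some endowments of the form*
$$e_a'=e_a+\theta_a'\delta,\qquad \delta\ge0,\qquad\|\delta\|\le M\varepsilon,$$
*where $\theta_a'>0$, $\sum_a\theta'_a=1$ and $|\theta_a'-\theta_a|\le\varepsilon$. Its price and scale factors satisfy $\|\lambda_ap\|\le M/\varepsilon$.*

(ii) *A virtual equilibrium with utility scaling exists if, in addition,*

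(S2) *$p\cdot\omega>0$ for every nonzero $p\ge0$ in $E^*$, and there are $\check x_a\in X_a$ and $\beta\in(0,1)$ with $\sum_a\check x_a\le\beta\omega$;*

(S3) *no $u_a$ has a maximizer over $X_a\cap E_\omega$.*

If $\omega\in\operatorname{int}E_+$, then $E_\omega=E$, (S3) is just (A3), and the limiting price is continuous. In $\mathbb R^l$ with the usual order, (S2) is equivalent to the coordinatewise strict inequality $\sum_a\check x_a<\omega$ assumed in [18]. Thus Theorem 1 contains [18, Theorem 1], up to the normalization of prices. It will be proved in Section 4.

Compactness is the right assumption in the following sense. Recall that a Banach lattice has order continuous norm exactly when its order intervals are weakly compact [22, Theorem 2.4.2].

**Theorem 2** (the admissible Banach lattices). *For a Banach lattice $E$, with* (E2) *and* (A2) *not presupposed, the following are equivalent.*

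(i) *The norm of $E$ is order continuous.*

(ii) *Every economy satisfying* (A1), (A3) *and* (S1), *with all sets $U_a(t)$ norm closed, has classical equilibria for endowments $e_a'\ge e_a$ arbitrarily close in norm to $e_a$.*

(iii) *For any two agents with $X_1=X_2=E_+$ and nonzero positive linear utilities, the endowments admitting a classical equilibrium are dense in $E_+\times E_+$.*

Theorem 1, with $\tau$ the weak topology, shows that (i) implies (ii). Taking $\hat x_a=0$ shows that (ii) implies (iii). Example 4 will supply the remaining implication.

## 3. VARIATIONAL REPRESENTATION

In this section and the next, (S1) is in force and the shares $\theta_a$ are fixed. The unknown in our variational inequality will be a vector $v\in\mathbb R^{\mathcal A}$ of utility levels. The resources sufficient for those levels form the convex set
$$S(v)=\sum_aU_a(v_a)+E_+.$$

**Proposition 2** (closedness of resource requirements). *Suppose that $x_a^\nu\in U_a(v_a)$ and $\sum_ax_a^\nu\le z+g^\nu$, where $g^\nu\ge0$ and $\sum_\nu\|g^\nu\|<\infty$. Then the sequence of allocations has $\tau$-cluster points, and each satisfies $\bar x_a\in U_a(v_a)$ and $\sum_a\bar x_a\le z$. Consequently, the sets $S(v)$ and $U_a(t)+E_+$ are norm closed.*

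**Proof.** Let $h^k=\sum_{\nu\ge k}g^\nu$. For $\nu\ge k$, the vectors $x_a^\nu$ and their sum lie in $[0,z+h^k]$, which is $\tau$-compact and hence $\tau$-closed. So cluster points exist and satisfy $\sum_a\bar x_a\le z+h^k$ for all $k$. Since $\|h^k\|\to0$, we get $\sum_a\bar x_a\le z$. By (A2), $\bar x_a\in U_a(v_a)$.

Now let $z^\nu\in S(v)$ converge in norm to $z$. Along a subsequence, $\sum_\nu\|z^\nu-z\|<\infty$, and (1) gives $z^\nu\le z+g^\nu$ with $g^\nu$ as above. Hence $z\in S(v)$. The same argument with one agent handles $U_a(t)+E_+$. □

**Proposition 3** (bounds on utility levels). *Let $v_a^-=u_a(\hat x_a)$. There are $\rho>0$ and levels $v_a^+$, with $v_a^-<v_a^+<\sup u_a$, such that*
$$x\in X_a,\quad x\le\omega+\delta,\quad\|\delta\|<\rho\quad\Longrightarrow\quad u_a(x)<v_a^+. \tag{2}$$

**Proof.** By (E2) and (A2), $u_a$ attains a maximum over $X_a\cap[0,\omega]$. This maximum is at least $v_a^-$, and by (A3) it is less than $\sup u_a$. Choose $v_a^+$ strictly between the maximum and the supremum. Then $\omega$ lies outside the closed set $U_a(v_a^+)+E_+$. Let $\rho$ be the least of its distances from these finitely many sets. □

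Let $V=\prod_a[v_a^-,v_a^+]$, and fix $\varepsilon>0$ with
$$(2+\|\omega\|)\,\varepsilon<\rho. \tag{3}$$
In place of a price simplex we use
$$P=\{\pi\in E^*\mid 0\le\pi\cdot z\le\|z\|\text{ for all }z\in E_+\}.$$
By (1), its elements have norm at most $c$, so $P$ is convex and weak* compact. Define
$$m_a(\pi,t)=\inf\{\pi\cdot(x-e_a)\mid x\in U_a(t)\},$$
$$d(v)=\inf\{\|z\|\mid z\ge0,\ (1+\varepsilon)\omega+z\in S(v)\}.$$
Thus $m_a$ is the subsidy that agent $a$ needs to reach level $t$. The function $d$ measures the gift needed on top of an advance $\varepsilon\omega$, whose purpose will appear in Section 4. For $\pi\in P$ and $v\in V$,
$$\sum_am_a(\pi,v_a)=\inf\{\pi\cdot z\mid z\in S(v)-\omega\}. \tag{4}$$

**Proposition 4** (duality between gifts and subsidies). *Each $m_a$ is concave in $\pi$ and jointly upper semicontinuous on $P\times[v_a^-,v_a^+]$, with the weak\* topology on $P$. The function $d$ is continuous on $V$, and there*
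$$d(v)=\max_{\pi\in P}\Big\{\sum_am_a(\pi,v_a)-\varepsilon\,\pi\cdot\omega\Big\}. \tag{5}$$

**Proof.** Concavity holds because $m_a(\cdot,t)$ is an infimum of linear functions. If $u_a(x)\ge t$ and $u_a(y)>t$, then $u_a((1-r)x+ry)>t$ for $0<r\le1$. So the infimum defining $m_a$ can be restricted to those $x$ with $u_a(x)>t$. For fixed $x$, that condition is open in $t$, while $\pi\cdot(x-e_a)$ is continuous in $\pi$. This gives upper semicontinuity.

By (A1), $d$ is convex. It is finite on the open set $\prod_a(-\infty,\sup u_a)\supset V$, since one can take $z=\sum_ax_a$ with $x_a\in U_a(v_a)$. Hence it is continuous there.

If $z$ is admissible for $d(v)$, then by (4) the expression in braces is at most $\pi\cdot z\le\|z\|$. It is therefore at most $d(v)$. When $d(v)=0$, equality holds at $\pi=0$. When $d(v)>0$, consider the convex set
$$W=\{z'-z''\mid z',z''\in E_+,\ \|z'\|<d(v)\}.$$
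It has interior by (1). It misses $S(v)-(1+\varepsilon)\omega$ because $S(v)+E_+=S(v)$. Some nonzero $\pi\in E^*$ therefore satisfies
$$\sup_{w\in W}\pi\cdot w\le\inf\{\pi\cdot z\mid z\in S(v)-(1+\varepsilon)\omega\}.$$
As $-E_+\subset W$, we have $\pi\ge0$. Since $E_+$ is generating, we can scale $\pi$ so that $\sup\{\pi\cdot z\mid z\ge0,\ \|z\|\le1\}=1$. Then $\pi\in P$ and the left side equals $d(v)$, which proves (5). □

For $v\in V$, let $F(v)$ consist of the vectors $f\in\mathbb R^{\mathcal A}$ such that, for some $\pi\in P$,
$$\sum_af_a=d(v)-\varepsilon,\qquad f_a\le m_a(\pi,v_a)-\theta_a\varepsilon(1+\pi\cdot\omega)\quad\text{for all }a. \tag{6}$$
By (5), the inequalities in (6) must all be equations. Write $N_V(v)$ for the normal cone to $V$ at $v$.

**Theorem 3** (variational inequality in utility levels). *Under* (S1) *and* (3), *there is a $v\in V$ with*
$$0\in F(v)+N_V(v). \tag{7}$$
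*For every such $v$ there is a $\pi\in P$ such that, with $\sigma=\varepsilon(1+\pi\cdot\omega)$,*
$$d(v)=\varepsilon,\qquad m_a(\pi,v_a)=\theta_a\sigma\quad\text{for all }a. \tag{8}$$

**Proof.** The set $F(v)$ is nonempty by (5) and convex by the concavity of $m_a$. Fixing $y_a\in U_a(v_a^+)$, we have $f_a\le\|y_a\|$ and $\sum_af_a\ge-\varepsilon$. All values of $F$ thus lie in one compact box $Q$.

The graph of $F$ is closed. Indeed, suppose $(v^k,f^k)\to(v,f)$, with (6) holding for $\pi^k$. Pass to a subnet along which $\pi^k$ converges in $P$. Both parts of (6) persist in the limit, by Proposition 4.

Kakutani's theorem, applied on $V\times Q$ to
$$(v,f)\mapsto\Big(\operatorname*{argmin}_{v'\in V}f\cdot v'\Big)\times F(v),$$
now gives a solution of (7).

Take any solution, with $f\in F(v)$, $-f\in N_V(v)$ and $\pi$ as in (6). If $v_a=v_a^-$, the normal cone condition gives $f_a\ge0$. But then $m_a(\pi,v_a)\le\pi\cdot(\hat x_a-e_a)\le0$, so that $f_a<0$. Hence $v_a>v_a^-$, and consequently $f_a\le0$, for every $a$.

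Summing gives $d(v)\le\varepsilon$. By (3), some $\delta$ with $\|\delta\|<\rho$ then has $\omega+\delta\in S(v)$, and (2) yields $v_a<v_a^+$ for every $a$. So $v$ is interior to $V$ and $f=0$. This is (8). □

## 4. ITERATIVE SCHEME

Theorem 3 does not yet give an equilibrium, because the infima in (8) may be unattained. Each iteration of our scheme therefore includes a correction. It takes $\varepsilon$ satisfying (3) and a tolerance $\eta\in(0,1]$ with $\eta+\eta^2\le\varepsilon$.

*Step 1: utility levels.* Solve (7), obtaining $v$, $\pi$ and $\sigma$. Put $K=S(v)-\omega$. This set is closed and convex, and $K+E_+=K$. By (4) and (8), the infimum of $\pi$ over $K$ is $\sigma$. Since $d(v)=\varepsilon$, we can choose $\delta_0=\varepsilon\omega+z_0\in K$ with $z_0\ge0$ and $\|z_0\|\le\varepsilon+\eta^2$. Then
$$\delta_0\ge\varepsilon\omega,\qquad\pi\cdot\delta_0\le\sigma+\eta^2. \tag{9}$$

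*Step 2: the gift.* We use Ekeland's principle [15] in the following form. If a continuous function $g$ on a closed subset $D$ of a Banach space is within $\eta^2$ of its finite infimum at $\delta_0$, then some $\delta\in D$ with $g(\delta)\le g(\delta_0)$ and $\|\delta-\delta_0\|\le\eta$ minimizes $g+\eta\|\cdot-\delta\|$ over $D$. Apply this to $g=\pi$ and $D=K\cap E_+$. The resulting $\delta$ satisfies
$$\delta\ge0,\qquad\|\delta\|\le(2+\|\omega\|)\varepsilon<\rho,\qquad\sigma\le\pi\cdot\delta\le\sigma+\eta^2. \tag{10}$$

*Step 3: prices and consumption.* By the Attouch–Brezis theorem [9], the subdifferential sum rule holds for two lower semicontinuous proper convex functions on a Banach space if the difference of their domains is the whole space. Here $K-E_+=E$ by (E1), and the norm term is finite everywhere. The minimality in Step 2 thus gives $b,p,q\in E^*$ with
$$\pi+b=p+q,\qquad\|b\|\le\eta, \tag{11}$$
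such that $\delta$ minimizes $p$ over $K$ and minimizes $q$ over $E_+$. In particular, $p\ge0$, $q\ge0$ and $q\cdot\delta=0$.

Finally, write
$$\omega+\delta=\sum_ax_a+s,\qquad x_a\in U_a(v_a),\quad s\ge0. \tag{12}$$
Since this sum minimizes $p$ over $S(v)$, each $x_a$ minimizes $p$ over $U_a(v_a)$, and $p\cdot s=0$.

**Theorem 4** (outcome of the scheme). *Assume* (S1). *Run the scheme with a summable sequence $\varepsilon^\nu$ satisfying* (3), *taking each $\eta^\nu$ sufficiently small in relation to $\varepsilon^\nu$.*

(i) *Each $(p^\nu,\{x_a^\nu\})$ is a classical equilibrium as described in Theorem 1*(i).

(ii) *The allocations have $\tau$-cluster points, and each satisfies $\bar x_a\in X_a$ and $\sum_a\bar x_a\le\omega$. No weighted coalition can improve on it: there is no nonempty $\mathcal B\subset\mathcal A$ with weights $\alpha_a>0$ and vectors $y_a\in X_a$ such that*
$$u_a(y_a)>u_a(\bar x_a)\ \text{ for all }a\in\mathcal B,\qquad\sum_{a\in\mathcal B}\alpha_a(y_a-e_a)\le0.$$

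(iii) *Under* (S2) *and* (S3), *the prices can be rescaled so that $p^\nu\cdot\omega=1$. The equilibria then have cluster points, and each is a virtual equilibrium with utility scaling.*

Theorem 1 follows from this. The issue in part (i) is that $q$, the multiplier for the constraint $\delta\ge0$, need not be small in norm and might upset the budgets. The advance $\varepsilon\omega$ prevents that by forcing $q\cdot\omega$ to be small.

**Proposition 5** (correction estimates). *In one iteration, let $\zeta_a=p\cdot(x_a-e_a)$ and $R=\kappa(2\|\omega\|+\rho)$. Then*
$$q\cdot\omega\le\frac{2\eta^2}{\varepsilon}, \tag{13}$$
$$\zeta_a\ge\theta_a\sigma-\eta R-\frac{2\eta^2}{\varepsilon},\qquad\sum_a\zeta_a=p\cdot\delta\le\sigma+\eta^2+\eta\rho. \tag{14}$$
*For $\eta$ small enough, the shares $\theta_a'=\zeta_a/(p\cdot\delta)$ are positive and within $\varepsilon$ of $\theta_a$. The pair $(p,\{x_a\})$ is then a classical equilibrium with utility scaling for $e_a'=e_a+\theta'_a\delta$, and*
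$$\|\lambda_ap\|\le\frac{4c\,(v_a^+-v_a^-)}{\theta_a\,\varepsilon}. \tag{15}$$

**Proof.** We have $p\cdot\delta_0\ge p\cdot\delta=(\pi+b)\cdot\delta$. Hence, by (9)–(11),
$$\varepsilon\,q\cdot\omega\le q\cdot\delta_0=(\pi+b)\cdot\delta_0-p\cdot\delta_0\le(\pi+b)\cdot(\delta_0-\delta)\le2\eta^2.$$
This is (13).

From $0\le x_a\le\omega+\delta$ and $0\le e_a\le\omega$ we get $\|x_a-e_a\|\le R$. Because $q\cdot\delta=0$, we also get $q\cdot(x_a-e_a)\le q\cdot\omega$. By (8), $\pi\cdot(x_a-e_a)\ge\theta_a\sigma$. Substituting $p=\pi+b-q$ gives the first part of (14). The second follows from (12), $p\cdot s=0$, $p\cdot\delta=(\pi+b)\cdot\delta$ and (10).

Since the $\theta_a$ sum to 1, the two parts of (14) force $\zeta_a-\theta_a\sigma\to0$ as $\eta\to0$. Recall that $\sigma\ge\varepsilon$. For small $\eta$ we therefore have $\zeta_a\ge\theta_a\varepsilon/2$ and $|\theta_a'-\theta_a|\le\varepsilon$. In particular $p\ne0$. By construction, $p\cdot x_a=p\cdot e_a'$ and $\sum_ax_a\le\sum_ae_a'$, so (a) holds.

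Any $y\in X_a$ preferred to $x_a$ lies in $U_a(v_a)$, and so has $p\cdot y\ge p\cdot x_a$. Such a $y$ exists by (A3). Moreover $p\cdot\hat x_a\le p\cdot e_a<p\cdot x_a$. Proposition 1 now gives (b⁺) with some $\lambda_a>0$.

Comparing $x_a$ with $\hat x_a$ in (b⁺), and using (2), we find
$$\lambda_a\zeta_a\le\lambda_a\,p\cdot(x_a-\hat x_a)\le u_a(x_a)-u_a(\hat x_a)\le v_a^+-v_a^-.$$
For $z\ge0$ we have $0\le p\cdot z\le(\pi+b)\cdot z\le2\|z\|$. Thus $p/2\in P$ and $\|p\|\le2c$, which gives (15). □

**Proof of Theorem 4.** Part (i) follows from Proposition 5 and (10).

For (ii), we have $x_a^\nu\in U_a(v_a^-)$ and $\sum_ax_a^\nu\le\omega+\delta^\nu$, with $\sum_\nu\|\delta^\nu\|<\infty$. Proposition 2 gives the existence and feasibility of cluster points. Consider a subnet converging to one of them, and let $y\in X_a$ have $u_a(y)>u_a(\bar x_a)$. The $\tau$-closed set $U_a(u_a(y))$ excludes $\bar x_a$, so it eventually excludes $x_a^\nu$. The optimality of $x_a^\nu$ then implies
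$$p^\nu\cdot y>p^\nu\cdot e_a^\nu\ge p^\nu\cdot e_a\quad\text{eventually along the subnet.} \tag{16}$$
An improving coalition would thus have $p^\nu\cdot\sum_{a\in\mathcal B}\alpha_a(y_a-e_a)>0$ for some $\nu$, contrary to $p^\nu\ge0$.

For (iii), (S2) allows the normalization $p^\nu\cdot\omega=1$. Then $|p^\nu\cdot z|\le k$ whenever $-k\omega\le z\le k\omega$. By Tychonoff's theorem, joint cluster points $(\bar p,\{\bar x_a\})$ exist. In each of them, $\bar p$ is a positive linear functional on $E_\omega$ with $\bar p\cdot\omega=1$. By (16),
$$y\in X_a\cap E_\omega,\quad u_a(y)>u_a(\bar x_a)\quad\Longrightarrow\quad\bar p\cdot y\ge\bar p\cdot e_a. \tag{17}$$
Such a $y$ exists by (S3). Applying (17) to $(1-r)\bar x_a+ry$ and letting $r\searrow0$ gives $\bar p\cdot\bar x_a\ge\bar p\cdot e_a$. Feasibility turns all these inequalities into equations, so (a) holds.

If some element of $X_a\cap E_\omega$ costs less than $\bar p\cdot e_a$, then (17) and Proposition 1 give (b⁺). Otherwise (b⁻) holds. The first case occurs for at least one agent, because
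$$\sum_a\bar p\cdot\check x_a\le\beta<1=\sum_a\bar p\cdot e_a.$$
The cluster point is therefore a virtual equilibrium with utility scaling. □

## 5. EXAMPLES

The examples mark the limits of Theorem 1 and complete the proof of Theorem 2. In all of them, $X_a=E_+$. The first is an instance of the phenomenon in [7].

**Example 1** (a virtual equilibrium with discontinuous prices). *Let $E=L^1[0,1]$, with one agent having $u(x)=2\int_0^1\sqrt{x(t)}\,dt$ and $e(t)=t^2$. All assumptions of Theorem 1 hold. There is no classical equilibrium, and the endowments admitting one form a set of first category in $E_+$. Every virtual equilibrium price is norm discontinuous on $E_\omega$.*

**Detail.** The utility is concave and norm continuous, one can take $\hat x=\check x=0$, and $u(ke)\to\infty$ as $k\to\infty$. Since $e>0$ almost everywhere, the assumptions hold.

In a classical equilibrium for $e'\ne0$, strict monotonicity forces the agent to consume $e'$. Also $p\cdot e'>0$, since otherwise $2e'$ would be affordable. Proposition 1 and pointwise maximization give $\lambda p\sqrt{e'}=1$ almost everywhere, with $p\in L^\infty$. So $e'$ lies in one of the closed, nowhere dense sets $\{x\ge1/k\}$. The given $e$ lies in none of them.

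In a virtual equilibrium the agent consumes $e$. Differentiating (b⁺) in directions $z\in E_\omega$ gives $\bar\lambda\bar p\cdot z=\int_0^1z(t)t^{-1}dt$. On the indicator function of $[r,2r]$, which has norm $r$, this equals $\log2$. □

**Example 2** (the need for the correction). *Let $E=\ell^1$, with one agent having $u(x)=\sum_j(1-1/j)x_j$. The infimum $d(v)=\varepsilon$ in Theorem 3 is not attained. An auxiliary economy in which a producer, owned by the agent, freely supplies any $z\ge0$ with $\|z\|\le\varepsilon$ has no equilibrium.*

**Detail.** For nonzero $z\ge0$, the ratio $u(z)/\|z\|$ is below 1 and has supremum 1. Hence $d(v)=v-(1+\varepsilon)u(\omega)$ whenever $d(v)>0$, and no admissible $z$ has that norm. An equilibrium of the auxiliary economy would maximize $u(\omega+z)$ over the producer's choices, which is impossible for the same reason. □

The next example is a variant of [18, Example 2].

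**Example 3** (the order $1/\varepsilon$ is best possible). *In $\mathbb R^2$ with the maximum norm, take*
$$e_1=(1,1),\quad u_1(x_1)=x_{11},\qquad e_2=(0,0),\quad u_2(x_2)=x_{22}.$$
*Every classical equilibrium with utility scaling for endowments $e_a'\ge e_a$ with $\|e_a'-e_a\|\le\varepsilon$ has $\|\lambda_2p\|\ge1/\varepsilon$.*

**Detail.** Both prices must be positive, so agent 2 buys the whole supply of good 2, which is at least one unit. Thus $p_2\le p\cdot e_2'\le\varepsilon\|p\|$. Condition (b⁺) requires $\lambda_2p_2\ge1$. □

The last example is in the spirit of Araujo's work on the absence of optimal allocations in $\ell^\infty$ [5], but it applies to every Banach lattice lacking order continuity.

**Example 4** (nonexistence on an open set of endowments). *Let $E$ be a Banach lattice with an interval $[0,\omega]$ that is not weakly compact. There are two agents with nonzero positive linear utilities for whom no endowments sufficiently close to $(\omega/2,\omega/2)$ admit a classical equilibrium.*

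**Detail.** James's theorem [17] says that a bounded, weakly closed subset of a Banach space is weakly compact if every continuous linear functional attains its supremum there. So some $\varphi\in E^*$ fails to attain its supremum on $[0,\omega]$.

Take the utilities $\varphi_1=\varphi^+$ and $\varphi_2=\varphi^-$, which satisfy $\varphi_1\wedge\varphi_2=0$. The unattained supremum equals $\varphi_1\cdot\omega$. Both $\varphi_1\cdot\omega$ and $\varphi_2\cdot\omega$ are positive, since otherwise it would be attained at $0$ or at $\omega$. Define the convex cone
$$J=\{y_1+y_2\mid y_1,y_2\in E_+,\ \varphi_2\cdot y_1=0,\ \varphi_1\cdot y_2=0\}.$$
Then $\omega\notin J$, because in such a decomposition $y_1$ would attain the supremum.

We check that $J$ is closed. By the Riesz decomposition property, $0\le z\le w\in J$ implies $z\in J$. If $w^k\in J$ converge to $w$, the vectors $z^k=(w^1+\dots+w^k)\wedge w$ belong to $J$, increase, and converge to $w$. Their increments along a suitable subsequence express $w$ as an absolutely convergent series of elements of $J$. Split each term as in the definition of $J$. Neither part has larger norm than the term, so the parts can be summed separately, and $w\in J$.

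Now suppose that endowments with $\varphi_a\cdot e_a'>0$ for $a=1,2$ admit a classical equilibrium $(p,x_1,x_2)$. Then $p\cdot e_a'>0$, since otherwise all multiples of $e_a'$ would be affordable. Proposition 1, with $y_0=0$, gives $\lambda_a>0$ such that $\varphi_a\le\lambda_ap$ and $\varphi_a\cdot x_a=\lambda_ap\cdot x_a$. By disjointness,
$$p\ge\frac{\varphi_1}{\lambda_1}\vee\frac{\varphi_2}{\lambda_2}=\frac{\varphi_1}{\lambda_1}+\frac{\varphi_2}{\lambda_2}.$$
Evaluate this at $x_1$, at $x_2$, and at the unused bundle $s=e_1'+e_2'-x_1-x_2$, which has $p\cdot s=0$. We obtain $\varphi_2\cdot(x_1+s)=0$ and $\varphi_1\cdot x_2=0$, so $e_1'+e_2'\in J$.

All endowments near $(\omega/2,\omega/2)$ have $\varphi_a\cdot e_a'>0$ and a sum outside $J$. They admit no classical equilibrium. Thus (iii) implies (i) in Theorem 2. □
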